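# Nash Equilibrium Seeking by Gossip in Non-Monotone Lipschitz Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehisadaghiani and Pavel proved that pairwise gossip finds the Nash equilibrium of a graphical game if the costs are convex, the game is strictly monotone, and the communication graph contains a maximal triangle-free subgraph of the interference graph. We give a different gossip algorithm that needs none of these three conditions. For scalar actions in compact sets, Lipschitz regrets and connected graphs, the actions converge almost surely to a single pure Nash equilibrium whenever one exists. A transmission holds a constant number of scalars, and the number of scalars a player stores is proportional to his interference degree. We then consider networks with bounded degrees and bounded communication distance between interfering players. The expected average regret tends to zero uniformly in the number of players, over all such games with a given Lipschitz constant, if and only if the interference graphs are hyperfinite. Without hyperfiniteness, no gossip protocol achieves this. The converse uses non-convex games. For convex games we prove it on expanders, for protocols without shared randomness. The algorithm is a randomized search, and its time bounds are much larger than those of gradient methods in monotone games.

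## I. INTRODUCTION

In wireless, optical and economic networks, the cost of a user typically depends on only a few other users. Such a system is a graphical game [3]. An *interference graph* $G_I$ records whose actions enter whose cost, and a *communication graph* $G_C$ records who can talk to whom. Salehisadaghiani and Pavel [1, Theorem 2], [2] showed that players who keep estimates of their interference neighbors only can reach the Nash equilibrium almost surely by gossip. They assume convex costs with Lipschitz gradients and a strictly monotone pseudo-gradient. They also require $G_C$ to lie between $G_I$ and a maximal triangle-free spanning subgraph of $G_I$.

In this work we obtain the same conclusion without convexity or monotonicity, and over any connected $G_C$. We also determine on which bounded-degree interference graphs the convergence can be uniform in the size of the network.

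*Literature review.* Gossip for aggregative games is analyzed in [4], and geometric rates for strongly monotone games are given in [5]. The framework of [6] relaxes the graph condition of [1] for strongly monotone games, by letting intermediate players store copies of the variables they relay. Merely monotone games are solved in [7] with gap $O(k^{-1/2+\epsilon})$ after $k$ iterations. Hypomonotone games with an inverse Lipschitz property are treated in [8]. For non-monotone games over the simplex, a fixed-point scheme in [9] yields an approximate equilibrium provided that it converges.

In finite games, randomized learning rules reach pure equilibria when they exist [10], and mixed equilibria in generic games [11]; see also [12], and [13] for non-degenerate games. These works do not concern gossip or size-independent rates. Pure equilibria of graphical games are encoded by a Markov random field in [14], which is the closest antecedent of our algorithm. Locality lower bounds for exact pure equilibria appear in [15].

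We prove three kinds of result, for games with Lipschitz regrets on compact sets of scalar actions that have a pure equilibrium.

1. One algorithm, with no knowledge of the number of players or the Lipschitz constant, converges almost surely to an equilibrium on every connected network (Theorem 1). The equilibria need not be isolated. All games and graphs of [1, Theorem 2] are covered.
2. Suppose that the degrees and the communication distances between interfering players are bounded. If the interference graphs are hyperfinite, for example planar, the same algorithm drives the expected average regret to zero uniformly in the number of players (Theorem 2). It is never given a partition of the graph.
3. Under the same bounds, hyperfiniteness is necessary for every gossip protocol (Theorem 3 and Corollary 1). On expanders, and without shared randomness, the obstruction already occurs in convex quadratic games arbitrarily close to monotone (Theorem 4).

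The gain over [1], [5]–[8] is in generality, and we claim no gain in speed on monotone games. A polynomial time bound for making every player's regret small should not be expected, since that task is PPAD-hard for two-action graphical games [16].

Several tools are borrowed. The round counters form a synchronizer [17]. The search is simulated annealing [18] with a factorized Metropolis filter [19], run in parallel as in [20]. Its analysis combines Holley's free-energy idea [21] with the entropy arguments of [22], [23]. The principle behind Theorem 3, that unbiased local agreement forces hyperfiniteness, is due to [24], [25]. We prove the version that we need.

### A. Graph Theory Notions

Graphs are finite, simple and undirected. A graph on $N$ vertices is *$(\delta,K)$-hyperfinite* if one can delete at most $\delta N$ vertices so that each remaining component has at most $K$ vertices. A family is *hyperfinite* [27] if for every $\delta>0$ a single $K$ works for all its members. Forests and subgraphs of a fixed lattice $\mathbb Z^p$ form hyperfinite families. So do planar graphs and graphs excluding a fixed minor [28], [29]. We write $\lambda_2(G)$ for the second smallest Laplacian eigenvalue of $G$. In a family of *expanders*, the degrees are bounded, $\lambda_2$ is bounded away from zero, and the sizes are unbounded.

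## II. PROBLEM STATEMENT

Let $V=\{1,\dots,N\}$, with $N\ge2$, be the set of players. Let $N_I(i)$ be the set of neighbors of $i$ in $G_I$, and put $\tilde N_I(i)=N_I(i)\cup\{i\}$ and $m_i=|\tilde N_I(i)|$. Player $i$ chooses $x_i\in\Omega_i$. His cost $J_i$ depends on $x\in\Omega=\prod_j\Omega_j$ only through the coordinates in $\tilde N_I(i)$, and only he knows it. His *regret* and the *average regret* are

$$r_i(x)=J_i(x)-\min_{u\in\Omega_i}J_i(u,x_{-i}),\qquad \bar r(x)=\frac1N\sum_i r_i(x).$$

The set of pure Nash equilibria is $X^*=\{x\in\Omega: r_i(x)=0\text{ for all }i\}$.

**Assumption 1.** $G_I$ and $G_C$ are connected graphs on $V$.

**Assumption 2.** Each $\Omega_i$ is a non-empty compact subset of $[0,1]$, and each $J_i$ is continuous. For some $L>0$, $|r_i(x)-r_i(y)|\le L\|x-y\|_\infty$ for all $i\in V$ and $x,y\in\Omega$.

**Assumption 3.** $X^*\neq\emptyset$.

The interval $[0,1]$ is a normalization, since each player can rescale his action. Lipschitz costs have Lipschitz regrets. Assumptions 2 and 3 give $0\le r_i\le L$.

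Communication follows the asynchronous gossip model [31], [2]. Each player has an independent Poisson clock of rate one. When it ticks, he meets a uniformly chosen neighbor in $G_C$. We write $x(t)$ for the actions at time $t$, so one unit of time contains $N$ gossip iterations on average.

We call $(G_I,G_C)$ a *$(d,\ell)$-network* if both graphs have degrees at most $d$ and the endpoints of every edge of $G_I$ are within distance $\ell$ in $G_C$. Under Assumption 1 this always holds with $d=\ell=N-1$. In a $(d,\ell)$-network each player takes part in meetings at rate at most $d+1$.

**Remark 1.** The hypotheses of [1, Theorem 2] imply Assumptions 1–3, even with strict monotonicity deleted. An edge of $G_I$ missing from a maximal triangle-free subgraph closes a triangle with two of its edges, so $G_C$ is connected and $\ell\le2$. An equilibrium exists by [30, Theorem 1]. The regret is Lipschitz because

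$$r_i(x)=\max_{u\in\Omega_i}\int_u^{x_i}\nabla_{x_i}J_i(w,x_{-i})\,dw$$

and the integrand is bounded and Lipschitz. In that setting one may also run the algorithm with $\max_{u\in\Omega_i}\nabla_{x_i}J_i(x)(x_i-u)$ in place of $r_i$, which costs one gradient evaluation. This function is local and Lipschitz, dominates $r_i$, and vanishes on $X^*$. The proofs of Theorems 1 and 2 use nothing else.

**Remark 2.** Connectivity of $G_C$ cannot be dropped. Otherwise two interfering players $i,j$ lie in different components of $G_C$. With $J_j=(x_j-b)^2$ and $J_i=(x_i-x_j)^2$, player $i$ cannot learn his equilibrium action $b$.

## III. ASYNCHRONOUS GOSSIP-BASED ALGORITHM

The players negotiate by proposals and vetoes, in epochs of increasing accuracy. In each epoch they look for new actions and for a date on which to adopt them. The dates keep the regret small while the network passes from one outcome to the next.

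The players share a *schedule*: a non-decreasing sequence of integers $q_n\ge2$ with $q_n^4/n\to0$. The default is $q_n=2+\lfloor\ln n\rfloor$. In epoch $n\ge1$ we write $q=q_n$ and

$$M=2^{nq},\qquad \gamma=nq^2\ln2,\qquad \beta=q\gamma,\qquad T_n=2^{nq^4}=e^{q\beta}.\tag{1}$$

Epoch $n$ has $T_n$ *sweeps*, each made of an odd and an even *round*. Its last round is $\bar k_n=2(T_1+\dots+T_n)$.

Let $Y_i$ consist of the smallest point of $\Omega_i$ in each interval $[(l-1)/M,l/M]$, $1\le l\le M$, that meets $\Omega_i$. A *plan* of player $i$ is a pair

$$z_i=(y_i,\tau_i)\in Z_i:=Y_i\times\{1,\dots,2^n\}$$

of a tentative action and a date. Plans are drawn from the law $\nu_i(z_i)\propto e^{\gamma c_iy_i}$ on $Z_i$, where $c_i\in[0,1]$ is private. Player $i$ is *content* at $z$ if

$$r_i(y)\le2^{-n}\quad\text{and}\quad\tau_j=\tau_i\ \text{ for all }j\in N_I(i).$$

Each player produces one message per round. His *record* consists of his label, his round counter, and his messages of the current and previous rounds. He stores his own record, a copy of the record of each interference neighbor, and one more record in a *relay slot*.

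1- ***Initialization Step:*** Player $i$ picks any $x_i(0)\in\Omega_i$ and draws $c_i$ uniformly from $[0,1]$. He enters round 1 and puts his own record in the relay slot. His copies are empty and have counter 0.

2- ***Gossiping Step:*** When two players meet, each sends one record. A fair coin decides whether it is his own record or the one in his relay slot. Each then puts the received record in his relay slot. If it belongs to an interference neighbor and has a larger counter than the stored copy, it also replaces that copy.

3- ***Local Step:*** Whenever a player is in round $k$ and all his copies have counter at least $k$, he reads the messages of round $k$ and enters round $k+1$. On entering a round, player $i$ acts as follows.

- *Odd round.* If he was active in the previous sweep and nobody in $\tilde N_I(i)$ vetoed, he sets $z_i:=z_i'$. If that sweep ended an epoch $n$, he saves $z_i$ as the *outcome* $(\xi_i(n),\tau_i(n))$. If an epoch is beginning, he draws a fresh $z_i$ from its law $\nu_i$. He then draws a proposal $z_i'\sim\nu_i$ and becomes *active* with probability $2^{-n}$, where $n$ is now the current epoch. His message is $z_i$, $z_i'$ and the activity bit.
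- *Even round.* He vetoes if $\tilde N_I(i)$ contains two or more active players. If it contains exactly one, say $j$, and he is content at $z$ but not at $(z_j',z_{-j})$, he vetoes with probability $1-e^{-\beta}$. Otherwise he does not veto. His message is the veto bit.
- *Adoption.* On entering round $a_i(n):=\bar k_n+2\tau_i(n)$, he also sets $x_i:=\xi_i(n)$.

All draws use fresh private randomness. Since $a_i(n)\le\bar k_{n+1}$, only one outcome is pending at a time.

A record holds at most six numbers and two bits, so player $i$ stores $O(m_i)$ numbers, as in [1]. No cost values or gradients are sent. For $\Omega_i=[0,1]$ and the default schedule, a record of round $k$ has $O(\log N+\log k)$ bits.

## IV. CONVERGENCE FOR DIMINISHING TOLERANCE

The proof has three steps. We show that gossip executes the rounds at a speed independent of $N$ (Lemma 1). We then compare the outcome of an epoch with a Gibbs law (Lemmas 2–4). Finally, we show that these Gibbs laws concentrate at one equilibrium (Theorem 1).

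**Lemma 1.** *Consider a $(d,\ell)$-network satisfying Assumption 1, and let $k_i(t)$ be the counter of player $i$.*

*i) $|k_i(t)-k_j(t)|\le1$ for $j\in N_I(i)$. The messages are those of a synchronous execution of the rounds, and they are independent of the counter processes.*

*ii) There is $v=v(d,\ell)\in(0,1]$ such that $\Pr(k_i(t)\le vt)\le e^{-vt}$. Moreover, $\mathbb E\,k_i(t)\le1+2(d+1)t$.*

*Proof.* i) A player enters round $k+1$ only after his interference neighbors have entered round $k$. This gives the inequality. When $i$ leaves round $k$, each copy therefore has counter $k$ or $k+1$, and so contains the message of round $k$. By induction, the messages depend only on the $c_i$ and the draws of the local steps. The counters depend only on the meetings and the coins of the gossiping step.

ii) Let $j\in N_I(i)$, and take a path $j=w_0,\dots,w_l=i$ in $G_C$ with $l\le\ell$. Divide a time window of length one into $l$ equal parts. Call the window successful if, for each $h$, the only meeting in part $h$ that involves the path is one in which $w_{h-1}$ contacts $w_h$, and $w_{h-1}$ sends his own record if $h=1$ and his relay record otherwise. This has probability at least

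$$p=(2d\ell)^{-\ell}e^{-(\ell+1)(d+1)}.$$

A successful window delivers to $i$ a record of $j$ that is no older than the start of the window.

Let $t_j(k)$ be the time at which $j$ enters round $k$. By the strong Markov property, the number $D_j$ of consecutive windows after $t_j(k)$ up to the first success is independent of $t_j(k)$. It is dominated by a geometric variable with parameter $p$. Choose $\theta=\theta(p)>0$ with $\mathbb Ee^{\theta D_j}\le2$. We have $t_i(1)=0$ and

$$t_i(k+1)\le\max\Big\{t_i(k),\ \max_{j\in N_I(i)}\big(t_j(k)+D_j\big)\Big\}.$$

Bounding a maximum of exponentials by their sum gives $\mathbb Ee^{\theta t_i(k+1)}\le(2d+2)^k$ by induction. Hence $\Pr(k_i(t)\le vt)\le(2d+2)^{vt}e^{-\theta t}$, and we take $v=\min\{1,\theta/(1+\ln(2d+2))\}$. By i), a counter increases by at most two per meeting, which bounds its mean. ∎

Until Theorem 1, fix an epoch $n$ and the vector $c$. Let $h_i(z)$ be 0 if $i$ is content at $z$, and 1 otherwise. Put

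$$H=\sum_ih_i,\qquad \nu=\bigotimes_i\nu_i,\qquad \pi(z)=\nu(z)e^{-\beta H(z)}/\mathcal Z,$$

where $\mathcal Z$ is the normalizing constant. We write $D(\cdot\|\cdot)$ for relative entropy and $\mu_U$ for the marginal of a law $\mu$ on $U\subseteq V$.

By (1), $|Z_i|\le M^2\le e^\gamma$, so $\nu_i(z_i)\ge e^{-2\gamma}\ge e^{-\beta}$. At most $d+1$ of the functions $h_i$ depend on $z_j$, so

$$e^{-\beta(d+1)}\nu_j(z_j)\le\pi(z_j\mid z_{-j})\le e^{\beta(d+1)}\nu_j(z_j).\tag{2}$$

Consequently $\pi_U\ge e^{-\beta(d+2)|U|}$ pointwise, and every law $\mu$ satisfies

$$D(\mu_U\|\pi_U)\le\beta(d+2)|U|.\tag{3}$$

**Lemma 2.** *Let $P$ be the transition kernel of one sweep. There is a random set $A'\subseteq V$, with $\Pr(j\in A')\ge2^{-n-d^2}e^{-2\beta(d+1)}$ for all $j$, such that for every law $\mu$,*

$$D(\mu P\|\pi)\le\mathbb E\,D(\mu_{V\setminus A'}\|\pi_{V\setminus A'}).$$

*Proof.* Let $A$ be the set of active players with no other active player within distance two in $G_I$. It is independent of $z$, and $\Pr(j\in A)\ge2^{-n}2^{-d^2}$. An active player outside $A$ is vetoed. A player $j\in A$ moves the state from $z$ to $z'=(z_j',z_{-j})\ne z$ with probability

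$$P_j(z,z')=\nu_j(z_j')\exp\Big(-\beta\sum_i[h_i(z')-h_i(z)]^+\Big).$$

Thus $\pi(z)P_j(z,z')$ is proportional to

$$\nu(z)\nu_j(z_j')\exp\Big(-\beta\sum_i\max\{h_i(z),h_i(z')\}\Big),$$

which is symmetric in $z$ and $z'$. Hence $P_j$ preserves $\pi$.

Let $\Pi_j$ be the kernel that resamples $z_j$ from $\pi(\cdot\mid z_{-j})$, and put $\vartheta=e^{-2\beta(d+1)}$. We have $P_j(z,z')\ge e^{-\beta(d+1)}\nu_j(z_j')$, also when $z'=z$. By (2),

$$P_j=\vartheta\Pi_j+(1-\vartheta)Q_j$$

for a Markov kernel $Q_j$ that preserves $\pi$.

These three kernels change only coordinate $j$ and read only coordinates within distance two of $j$. Kernels of different members of $A$ therefore commute, and given $A$ the sweep has kernel $\prod_{j\in A}P_j$. Let $A'$ keep each member of $A$ independently with probability $\vartheta$. Expanding the product gives

$$P=\mathbb E\Big[\prod_{j\in A'}\Pi_j\prod_{j\in A\setminus A'}Q_j\Big].$$

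No $h_i$ depends on two members of $A'$, so the first product resamples $z_{A'}$ from $\pi$ given the other coordinates. After this resampling, the relative entropy equals $D(\mu_{V\setminus A'}\|\pi_{V\setminus A'})$. The second product preserves $\pi$ and cannot increase it. Convexity of $D$ finishes the proof. ∎

The next lemma is the perturbation argument of [22].

**Lemma 3.** *Let $\sigma$ be a law on a finite product space with index set $B$. Suppose that its density with respect to a fully supported product law takes values in $[a,aC]$ for some $a>0$. Then every law $\mu$ satisfies*

$$D(\mu\|\sigma)\le C\sum_{j\in B}\big[D(\mu\|\sigma)-D(\mu_{B\setminus j}\|\sigma_{B\setminus j})\big].$$

*Proof.* Let $f=d\mu/d\sigma$ and $\Psi(f,g)=f\ln(f/g)-f+g\ge0$. The left side is the infimum of $\mathbb E_\sigma\Psi(f,g)$ over constants $g>0$. The $j$-th bracket is the same infimum over positive functions $g$ that do not depend on coordinate $j$. When $\sigma$ is replaced by the product law and $f$ is kept, the inequality between these infima holds with constant one. This is the subadditivity of entropy [32, Theorem 4.10]. Since $\Psi\ge0$, changing the measure on both sides costs at most the factor $C$. ∎

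We now show that an epoch whose length does not depend on $N$ brings the relative entropy per player down to the cost of a separator.

**Lemma 4.** *Let $G_I$ be $(\delta,K)$-hyperfinite, with $\delta\ge0$ and degrees at most $d$, and let $q_n\ge2K+2d+5$. The law $\mu^n$ of the outcome of epoch $n$ satisfies*

$$D(\mu^n\|\pi)\le\beta(d+2)N\big[e^{-2\beta}+(d+1)\delta\big].\tag{4}$$

*If also Assumptions 2 and 3 hold and $2^n\ge L$, then*

$$\frac1N\,\mathbb E_{\mu^n}H\le\frac3{q_n}+(d+1)(d+2)\delta.\tag{5}$$

*Proof.* Let $S_0$ be the deleted set and $S=\bigcup_{j\in S_0}\tilde N_I(j)$, so that $|S|\le(d+1)\delta N$. Let $B_1,B_2,\dots$ be the non-empty sets $C\setminus S$, where $C$ ranges over the components of $G_I-S_0$. We call them blocks.

If $j\in C\setminus S$, then $\tilde N_I(j)\subseteq C$. Hence at most $K$ of the $h_i$ depend on a given block, and none depends on two blocks. Under $\pi$, given $z_S$, the blocks are therefore independent, and each satisfies the hypothesis of Lemma 3 with constant $e^{\beta K}$.

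Fix a law $\mu$ and put $\phi(U)=D(\mu_U\|\pi_U)$. For $U\subseteq B_b$, put

$$\psi_b(U)=\mathbb E_\mu\,D\big(\mu_U(\cdot\mid z_S,z_{B_1},\dots,z_{B_{b-1}})\,\big\|\,\pi_U(\cdot\mid z_S)\big).$$

Both $\phi$ and $\psi_b$ are non-decreasing in $U$. The chain rule gives

$$\phi(V)=\phi(S)+\sum_b\psi_b(B_b).\tag{6}$$

It also gives

$$\phi(V\setminus A')\le\phi\big(S\cup(V\setminus A')\big)\le\phi(S)+\sum_b\psi_b(B_b\setminus A').\tag{7}$$

Indeed, the chain rule for the middle term conditions only on $z_S$ and the coordinates of earlier blocks outside $A'$. The reference law does not depend on earlier blocks. By convexity, conditioning on all their coordinates can only increase each term.

Apply Lemma 3 to the conditional laws in $\psi_b$ and average. As $|B_b|\le K$, some $j_b\in B_b$ satisfies

$$\psi_b(B_b)-\psi_b(B_b\setminus j_b)\ge K^{-1}e^{-\beta K}\psi_b(B_b).$$

The index $j_b$ depends on $\mu$ but not on $A'$. Since $K\le e^{\beta K}$, $2^n\le e^\beta$ and $2^{d^2}\le e^\beta$, the bound on $\Pr(j_b\in A')$ in Lemma 2 yields

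$$\mathbb E\,\psi_b(B_b\setminus A')\le(1-\kappa)\psi_b(B_b),\qquad\kappa=e^{-\beta(2K+2d+4)}.$$

Combining this with Lemma 2, (6), (7) and (3), we obtain

$$D(\mu P\|\pi)\le(1-\kappa)D(\mu\|\pi)+\kappa\beta(d+2)|S|.$$

Iterate this $T_n$ times. The initial entropy is at most $\beta(d+2)N$ by (3), and $\kappa T_n\ge e^\beta\ge2\beta$. This proves (4).

For (5), take any $x^*\in X^*$. Choose $y^\circ\in\prod_iY_i$ with $\|y^\circ-x^*\|_\infty\le1/M$, and give all players the same date. Since $L/M\le2^{-n}$, the resulting state $z^\circ$ satisfies

$$H(z^\circ)=0,\qquad\mathcal Z\ge\nu(z^\circ)\ge e^{-2\gamma N}.\tag{8}$$

Therefore

$$D(\mu^n\|\pi)=D(\mu^n\|\nu)+\beta\,\mathbb E_{\mu^n}H+\ln\mathcal Z\ge\beta\,\mathbb E_{\mu^n}H-2\gamma N.$$

Now use (4), $2\gamma/\beta=2/q$ and $(d+2)e^{-2\beta}\le1/q$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $q_n\to\infty$. Almost surely, $\langle c,x\rangle$ has a unique maximizer $x^*$ on $X^*$, and $x(t)\to x^*$. Moreover, almost surely $\max_ir_i(\xi(n))\le2^{-n}$ for all large $n$.*

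*Proof.* The set $X^*$ is compact. The function $c\mapsto\max_{x\in X^*}\langle c,x\rangle$ is finite and convex, hence differentiable almost everywhere. Every maximizer is a subgradient, so the maximizer is unique for almost every $c$. Fix such a $c$, and build $z^\circ$ in (8) from this maximizer $x^*$.

Every graph on $V$ is $(0,N)$-hyperfinite. For large $n$, (4) and Pinsker's inequality give

$$\|\mu^n-\pi\|_{TV}\le\sqrt{(d+2)N}\,e^{-\beta/2}.$$

Once $q\ge2N+1$ and $2^n\ge L$, (8) gives

$$\pi(H\ge1)\le e^{-\beta+2\gamma N}\le e^{-\gamma}.$$

Finally, every state with $\langle c,y\rangle\le\langle c,y^\circ\rangle-3N/q$ satisfies

$$\pi(z)\le\pi(z)/\pi(z^\circ)\le e^{-3N\gamma/q}=M^{-3N}.$$

There are at most $M^{2N}$ states, so these states have total mass at most $M^{-N}$.

The three error bounds are summable in $n$. By the Borel–Cantelli lemma, almost surely for all large $n$,

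$$\max_ir_i(\xi(n))\le2^{-n},\qquad\langle c,\xi(n)\rangle\ge\langle c,x^*\rangle-\frac NM-\frac{3N}{q_n}.$$

Every limit point of $\xi(n)$ thus lies in $X^*$ and maximizes $\langle c,\cdot\rangle$ there. Hence $\xi(n)\to x^*$. By Lemma 1, every counter tends to infinity almost surely. Player $i$ therefore adopts $\xi_i(1),\xi_i(2),\dots$ in turn, and $x_i(t)\to x_i^*$. ∎

## V. CONVERGENCE RATE

### A. Hyperfinite Interference Graphs

For $t\ge2$, put $q(t)=q_{\lceil\log_2t\rceil}$ and

$$\rho(t)=8\,t^{-1/q(t)^4}.$$

Since $q_n^4/n\to0$, we have $\rho(t)\to0$. For the default schedule, the exponent is of order $(\ln\ln t)^{-4}$. For a constant schedule, $\rho$ decays as a fixed power of $t$.

**Theorem 2.** *Fix $d,\ell,K,L$ and $\delta\in(0,1]$. There is $q^*=q^*(d,\ell,K,\delta)$ with the following property. For every schedule with $\sup_nq_n\ge q^*$ there is $t_0$, depending only on these parameters and the schedule, such that*

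$$\frac1N\sum_i\Pr\big(r_i(x(t))>\rho(t)\big)\le3(d+2)^2\delta\qquad\text{for all }t\ge t_0.\tag{9}$$

*This holds under Assumptions 1–3 on every $(d,\ell)$-network whose interference graph is $(\delta,K)$-hyperfinite. In particular, $\mathbb E\,\bar r(x(t))\le\rho(t)+3(d+2)^2L\delta$ for $t\ge t_0$.*

Neither $q^*$ nor $t_0$ depends on $N$. The default schedule meets the condition for all parameter values at once, although $t_0$ is then very large.

*Proof.* Let $v$ be as in Lemma 1. Choose $q^*\ge2K+2d+5$ such that

$$9/q^*\le\delta/3,\qquad(2d+3)\,2^{1-(q^*)^4}/v\le\delta/3.$$

Let $n$ be the largest integer with $\bar k_n\le vt$. Choose $t_0\ge2$ so that, for $t\ge t_0$, we have $n\ge2$, $q_{n-1}\ge q^*$, $2^{n-1}\ge L$ and $2^{-n}+e^{-vt}\le\delta/3$.

We first locate the counter of a player $i$. Since $2T_l\le\bar k_l\le4T_l$ for all $l$,

$$\bar k_{n+2}\ge2^{(q^*)^4-1}\,\bar k_{n+1}>2^{(q^*)^4-1}\,vt.$$

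By Lemma 1 and Markov's inequality, $\bar k_n<k_i(t)\le\bar k_{n+2}$ except with probability at most $e^{-vt}+\delta/3$.

Condition on the counters, and suppose that $k=k_i(t)$ satisfies $\bar k_l<k\le\bar k_{l+1}$ with $l\in\{n,n+1\}$. Each $j\in\tilde N_I(i)$ has $|k_j(t)-k|\le1$, and so

$$a_j(l-1)\le\bar k_l\le k_j(t)\le\bar k_{l+1}+1<a_j(l+1).$$

Hence $j$ plays $\xi_j(l)$ if $k_j(t)\ge a_j(l)$, and $\xi_j(l-1)$ otherwise.

Suppose that $i$ is content at the outcomes of epochs $l-1$ and $l$, and that $a_i(l)\notin\{k,k+1\}$. Contentment at epoch $l$ gives $a_j(l)=a_i(l)$ for all $j\in\tilde N_I(i)$. All these players are then on the same side of this round, so they play the outcome of the same epoch. It follows that $r_i(x(t))\le2^{-(n-1)}$.

The law of an epoch is invariant under a common permutation of the dates, so $\tau_i(l)$ is uniform. By Lemma 1, the outcomes are independent of the counters. As $a_i(l)$ is even, the event $a_i(l)\in\{k,k+1\}$ has conditional probability at most $2^{-l}$. Let $u_i(l)$ be the probability that $i$ is not content at the outcome of epoch $l$. We have shown that

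$$\Pr\big(r_i(x(t))>2^{-(n-1)}\big)\le u_i(n-1)+u_i(n)+u_i(n+1)+2\delta/3.$$

By (5), the average of the right side over $i$ is at most $3(d+1)(d+2)\delta+\delta\le3(d+2)^2\delta$.

It remains to compare $2^{-(n-1)}$ with $\rho(t)$. From $t\ge\bar k_n\ge2^{n+1}$ we get $q(t)\ge q_{n+1}\ge q^*$. Hence $vt<\bar k_{n+1}\le4\cdot2^{(n+1)q(t)^4}$. The choice of $q^*$ gives $4/v\le2^{q(t)^4}$. Thus $t\le2^{(n+2)q(t)^4}$, which says that $2^{-(n-1)}\le\rho(t)$. This proves (9). The last claim follows from $r_i\le L$. ∎

### B. Necessity of Hyperfiniteness

A *gossip protocol* is any rule of the following kind. Each player initially knows his cost, the action sets, both graphs and a random seed. The seeds are independent of the game and of the meetings, and they may be shared. A player observes his own meetings, and two players who meet may exchange everything they know. Actions are measurable functions of this knowledge. Memory and computation are unrestricted.

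Let $C_i(t)$ consist of $i$ and all players from whom a chronological chain of meetings leads to $i$ by time $t$. Given the meetings and seeds, $x_i(t)$ depends only on the costs of players in $C_i(t)$. Call $i$ *$R$-local* if all of $C_i(t)$ is within distance $R-1$ of $i$ in $G_C$.

**Lemma 5.** *If $G_C$ has degrees at most $d$ and $R\ge6(d+1)t$ is a positive integer, then $i$ fails to be $R$-local with probability at most $2^{-R}$.*

*Proof.* Failure requires meetings in chronological order along a self-avoiding path of $R$ edges ending at $i$. For a given path, the expected number of such sequences is $t^R/R!$ times the product of the meeting rates of its edges. Summing over paths gives at most $((d+1)t)^R/R!\le(e(d+1)t/R)^R\le2^{-R}$. ∎

**Theorem 3.** *Let $G_I$ and $G_C$ satisfy Assumption 1 and have degrees at most $d$. Put $L_d=3d\,2^{d+2}$. Suppose that, at some time $t$, a gossip protocol achieves $\mathbb E\,\bar r(x(t))\le\varepsilon$ in every game on $G_I$ that has $\Omega_i=[0,1]$ and satisfies Assumptions 2 and 3 with constant $L$. Then for every positive integer $R\ge6(d+1)t$, the graph $G_I$ is $(\delta,K)$-hyperfinite with*

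$$\delta=\sqrt{8dL_d\,\varepsilon/L}+2^{-R},\qquad K=(d+1)^R.$$

*Proof.* By scaling the costs, we may assume $L=L_d$.

*The games.* Divide the action interval of player $i$ into $2^{m_i}$ equal cells. Label them by the sign vectors $(\sigma_i,(\zeta_{ij})_{j\in N_I(i)})$. Let $\chi_i=\chi_i(x_i)$ be the piecewise linear function that equals 1 at the midpoints of the cells and 0 at their endpoints.

Given $s\in\{\pm1\}^V$, call an edge $\{i,j\}$ of $G_I$ *frustrated* if $\sigma_i\sigma_j\ne s_is_j$. On a frustrated edge with $i<j$, player $i$ loses if $\zeta_{ij}=\zeta_{ji}$, and player $j$ loses otherwise. Other edges have no loser. Define

$$J_i(x)=d(1-\chi_i)+\sum_{j:\ i\text{ loses on }\{i,j\}}\chi_i\chi_j .$$

Each product vanishes on the cell boundaries where the loser can change, and each $\chi_i$ has slope at most $2^{d+2}$. So $J_i$ is $L_d$-Lipschitz. Player $i$ can always obtain cost zero by choosing a midpoint whose signs $\zeta_{ij}$ avoid every loss. Hence $r_i=J_i$. Any profile of midpoints with $\sigma=s$ is an equilibrium, so Assumptions 2 and 3 hold. Since $\chi_i\chi_j+(1-\chi_i)+(1-\chi_j)\ge1$,

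$$\sum_ir_i(x)\ge\#\{\text{frustrated edges}\}.\tag{10}$$

*Fourier weights.* Draw $s$ uniformly, and condition on the meetings and seeds. Put $f_i(s)=s_i\,\sigma_i(x_i(t))$. An edge $\{i,j\}$ is frustrated exactly when $f_i\ne f_j$. The function $f_i$ depends only on the coordinates in $W_i=\bigcup_{j\in C_i(t)}\tilde N_I(j)$. It is odd, because $s$ and $-s$ define the same game.

Expand $f_i(s)=\sum_{U\subseteq V}\hat f_i(U)\prod_{u\in U}s_u$. By Parseval's identity, $p_i(U)=\hat f_i(U)^2$ is a probability law. It is supported on non-empty subsets of $W_i$. The Cauchy–Schwarz inequality gives

$$\|p_i-p_j\|_1\le\|f_i-f_j\|_2\,\|f_i+f_j\|_2\le4\sqrt{\Pr\nolimits_s(f_i\ne f_j)}.\tag{11}$$

*The partition.* We use correlated sampling [26]. Draw an i.i.d. sequence of uniform pairs $(U,w)\in2^V\times[0,1]$. Let $U_i$ be the set in the first pair with $w<p_i(U)$. Considering the first pair accepted by at least one of $i,j$ shows that

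$$\Pr(U_i\ne U_j)\le\frac{\|p_i-p_j\|_1}{\sum_U\max\{p_i(U),p_j(U)\}}\le\|p_i-p_j\|_1 .$$

Delete one endpoint of every edge of $G_I$ with $U_i\ne U_j$, and every player who is not $R$-local. Now average over the meetings and seeds. There are at most $dN/2$ edges. By (10), (11), Cauchy–Schwarz and Lemma 5, the expected number of deleted players is at most

$$4\sqrt{(dN/2)\,\varepsilon N}+2^{-R}N=\delta N.$$

Fix a realization with at most $\delta N$ deletions. On each remaining component, $U_i$ is one fixed non-empty set. Take an element $u$ of it. Every player $i$ of the component has $u\in W_i$ and is $R$-local. He is therefore within distance $R-1$ of $\tilde N_I(u)$ in $G_C$. There are at most $(d+1)^R$ such players. ∎

**Corollary 1.** *Fix $d,\ell$ and $L>0$, and let $\mathcal F$ be a family of $(d,\ell)$-networks satisfying Assumption 1. Consider all games on these networks that satisfy Assumptions 2 and 3 with constant $L$. The following are equivalent.*

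*i) The interference graphs of $\mathcal F$ form a hyperfinite family.*

*ii) Under the algorithm of Section III with the default schedule, $\mathbb E\,\bar r(x(t))\to0$ uniformly over these networks and games.*

*iii) For every $\varepsilon>0$ there is a time $t$ such that each network of $\mathcal F$ has a gossip protocol with $\mathbb E\,\bar r(x(t))\le\varepsilon$ in all these games.*

*Proof.* Theorem 2, applied for each $\delta$, shows that i) implies ii). The algorithm is a gossip protocol, so ii) implies iii). Theorem 3, with $\varepsilon$ small and then $R$ large, shows that iii) implies i). ∎

## VI. A CONVEX EXAMPLE

The games in Theorem 3 are not convex. We now give an example that satisfies all the game hypotheses of [1, Theorem 2] except monotonicity. For symmetry we take $\Omega_i=[-1,1]$. Let

$$J_i(x)=\frac12\sum_{j\in N_I(i)}(x_i-x_j)^2-\frac\eta2x_i^2-b_ix_i,\qquad0<\eta\le\min\{\tfrac12,\lambda_2(G_I)\}.\tag{12}$$

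Each cost is strongly convex in the player's own action. The pseudo-gradient is $F(x)=(\mathcal L-\eta I)x-b$, where $\mathcal L$ is the Laplacian of $G_I$. Thus $F+\eta I$ is monotone, and $\eta$ may be arbitrarily small.

**Theorem 4.** *For each $d$ there are $N_0$ and $c_0>0$ with the following property. Let $G_I$ and $G_C$ be connected, with degrees at most $d$ and $N\ge N_0$. For every gossip protocol with independent seeds, every $\eta$ as in (12) and every $t\le c_0\ln N$, some $b\in\{0,\pm2\eta\}^V$ gives*

$$\mathbb E\,\bar r(x(t))\ge\frac{\eta^2}{512\,d}.$$

*Proof.* Let $m=\frac1N\sum_ix_i$. From $x^T\mathcal Lx\ge\eta(\|x\|^2-Nm^2)$ we get

$$\Gamma(x):=\frac1N\langle F(x),x-\mathbf 1\rangle\ge\eta\,m(1-m)+\frac1N\sum_ib_i(1-x_i).\tag{13}$$

Put $R=\lfloor\ln N/(4\ln(d+1))\rfloor$. Choose $c_0$ and $N_0$ so that $R\ge6(d+1)t$ and

$$2^{-R}+N^{-1/4}+2N^{-3/4}\le1/12 .$$

We evaluate $m$ and $\Gamma$ at $x(t)$. Let $\tilde x_i=x_i(t)$ if $i$ is $R$-local, and $\tilde x_i=0$ otherwise. Let $\tilde m$ be the average of the $\tilde x_i$. By Lemma 5, $\mathbb E|m-\tilde m|\le2^{-R}$.

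The variable $\tilde x_i$ is determined by the costs, seeds and meetings of the players within distance $R-1$ of $i$ in $G_C$. Hence $\tilde x_i$ and $\tilde x_j$ are independent when $i$ and $j$ are at distance at least $2R$. This gives $\operatorname{Var}\tilde m\le(d+1)^{2R}/N\le N^{-1/2}$. Changing one $b_i$ changes $\mathbb E\tilde m$ by at most $2(d+1)^R/N\le2N^{-3/4}$.

By the symmetry $(x,b)\mapsto(-x,-b)$, we may assume that $\mathbb E\tilde m\le0$ when $b=0$. Raise the entries of $b$ from $0$ to $2\eta$, one at a time.

- If $\mathbb E\tilde m$ never exceeds $1/2$, take the last game. There (13) gives $\Gamma\ge\eta(m+2)(1-m)\ge\eta(1-m)$, so $\mathbb E\Gamma\ge\eta/8$.
- Otherwise, take the first game with $\mathbb E\tilde m>1/2$. There $\mathbb E|m-\frac12|\le1/12$. Since $m(1-m)\ge\frac14-\frac32|m-\frac12|$ and $b\ge0$, (13) again gives $\mathbb E\Gamma\ge\eta/8$.

For $\alpha\in[0,1]$, the deviation from $x_i$ to $x_i+\alpha(1-x_i)$ shows that $r_i(x)\ge\alpha F_i(x)(x_i-1)-2d\alpha^2$. Average over $i$, take expectations, and set $\alpha=\eta/(32d)$. ∎

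## VII. CONCLUSIONS

Almost sure convergence by gossip, with memory proportional to the interference degree, does not require monotonicity, convexity or a specially designed communication graph. For scalar actions in compact sets with Lipschitz regrets, connectivity and the existence of a pure equilibrium suffice. On networks with bounded degrees and bounded communication distance between interfering players, the average regret can be made to vanish uniformly in the network size exactly when the interference graphs are hyperfinite. If only convex games are considered, hyperfiniteness remains sufficient, and expanders are an obstruction for protocols with independent seeds. We do not know whether it is necessary for convex games in general, and we have not optimized the exponents.
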